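# A Short Convergence Proof for First-Order Meta-Reinforcement Learning with Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-Reinforcement Learning (MRL) looks for a policy from which many tasks can be learned cheaply. Toghani, Perez-Salazar, and Uribe proposed a first-order method for this problem, MEMRL, and bounded its average squared gradient norm by $O(1/\sqrt T)+O(\nu^2)$, where $\nu$ is the inner accuracy. We give a short, self-contained proof of their theorem. Translating the inner maximizer together with the meta-parameter gives a quadratic lower bound on the objective. One completed square then absorbs the inner error, whatever its bias or dependence on the sampled tasks. The resulting bound has three terms instead of five, and each is at most its original counterpart. We take the expectation and the stepsize from the original proof, and show by example that the statement as printed needs correction.

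## I. Introduction

In Reinforcement Learning (RL), an agent adjusts a policy to increase the reward it collects. Meta-Reinforcement Learning (MRL) considers a distribution of such problems and asks for a shared parameter that adapts well to each. Finn et al. [2] model adaptation as a gradient step, and Fallah et al. [3] prove convergence for a policy gradient version of that model. Differentiating through the gradient step requires Hessians.

Toghani, Perez-Salazar, and Uribe [1] avoid Hessians by replacing the value of each task with its Moreau envelope. Their algorithm, MEMRL, approximately solves a proximal problem for each sampled task and moves toward the average solution. Their proof of convergence first shows that the envelope has a Lipschitz gradient. It then estimates six auxiliary quantities, which track the bias of the update and its second moment over tasks and trajectories.

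This work shows that most of those estimates are unnecessary. Our contributions are as follows:

- We prove [1, Theorem 1] from the assumptions on the policy, without quoting any lemma of [1] or any convergence theorem.
- We remove the last two terms of its bound and obtain a stepsize condition that does not involve the regularization parameter.
- We clarify the statement. As printed, it has no expectation and uses the stepsize $1/(4\tilde L)$, whereas its proof takes expectations and sets the stepsize to $1/(2\sqrt T)$. We prove the latter version and give a counterexample to the former.

Section II recalls the problem and the algorithm, and discusses related work. Section III contains the entire proof. Section IV gives examples concerning the hypotheses, and Section V concludes.

## II. Problem Setup & Algorithm

This section fixes the setting of [1], largely in its notation.

### A. Policy Gradient Meta-Reinforcement Learning

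Tasks $i\in\mathcal I$ have distribution $p$, and all objects are measurable in $i$. Task $i$ is a Markov decision process with horizon $H$, discount $\gamma\in(0,1)$, and rewards $r_i(s,a)\in[0,R]$. A policy $\pi_i(a|s;w)$ with parameter $w\in\mathbb R^d$ induces a law $q_i(\cdot;w)$ on trajectories $\tau=(s^0,a^0,\dots,a^{H-1},s^H)$. Writing $r^l=r_i(s^l,a^l)$, its value is

$$J_i(w)=\mathbb E_{\tau\sim q_i(\cdot;w)}\sum_{l=0}^{H-1}\gamma^l r^l. \tag{1}$$

For a regularization parameter $\lambda>0$, define

$$F_i(\theta;w)=J_i(\theta)-\frac\lambda2\|\theta-w\|^2,\qquad V_i(w)=\max_\theta F_i(\theta;w). \tag{2}$$

The objective to be maximized is $V(w)=\mathbb E_{i\sim p}V_i(w)$. Since $J_i(w)\le V_i(w)\le\sup J_i$, it takes values in $[0,R/(1-\gamma)]$. Gradients of $F_i$ are always taken in $\theta$.

**Related Works:** Moreau envelope objectives were used for meta-learning by Zhou et al. [4] and for federated learning by Dinh et al. [5] and Toghani et al. [6]. Mishchenko et al. [7] analyze first-order methods for these objectives through the Lipschitz continuity of $\nabla V$. Their non-convex theorem assumes a relative inner error and a value of $\lambda$ at least four times the task smoothness constant, so it does not contain the theorem of [1]. Beikmohammadi et al. [8] recently treated federated policy gradient methods for the objective of [2].

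We know of no other published proof of [1, Theorem 1]. The nearest alternative would combine the smoothness lemma of [7] with the biased stochastic gradient analysis of Ajalloeian and Stich [9]. That route needs a Lipschitz estimate for $\nabla V$, a bias estimate, and a variance estimate for the inexact directions, with independent solver calls to gain from batching. Our argument needs one estimate of the inner error, and computes a variance only for exact task gradients.

The individual tools are classical. The translation in Lemma 2 is an instance of the fact that a supremum of uniformly semiconvex functions is semiconvex [10]. Bounding the inner error by its residual is standard; see [5], [6]. The completed square is the one used for biased gradients in [9], and the telescoping is that of Ghadimi and Lan [11]. Our contribution is to arrange these tools so that the other estimates drop out.

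### B. Meta-Reinforcement Learning with Moreau Envelopes

For a trajectory $\tau$, put $\psi_l(w)=\sum_{h=0}^{l}\log\pi_i(a^h|s^h;w)$. After exchanging its two sums, the policy gradient estimator of [1] reads

$$g_i(\tau;w)=\sum_{l=0}^{H-1}\gamma^l r^l\,\nabla\psi_l(w). \tag{3}$$

Let $\nabla\tilde J_i(\mathcal D;\theta)$ be the average of $g_i(\tau;\theta)$ over a batch $\mathcal D$ of trajectories, and let

$$\nabla\tilde F_i(\mathcal D;\theta,w)=\nabla\tilde J_i(\mathcal D;\theta)-\lambda(\theta-w).$$

**Algorithm 1 (MEMRL [1]).** The inputs are $w^0$, $\lambda$, an accuracy $\nu$, a stepsize $\alpha$, and batch sizes $B$ and $D$. For $t=0,1,\dots$:

1. Draw tasks $i_1,\dots,i_B$ from $p$, independently of each other and of the past.
2. For each $j$, obtain a point $\tilde\theta_j^t$ and a batch $\mathcal D_j^t$ of $D$ trajectories from $q_{i_j}(\cdot;\tilde\theta_j^t)$ such that
$$\big\|\nabla\tilde F_{i_j}(\mathcal D_j^t;\tilde\theta_j^t,w^t)\big\|\le\nu. \tag{4}$$
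3. Set
$$w^{t+1}=w^t+\frac{\alpha}{B}\sum_{j=1}^B\lambda(\tilde\theta_j^t-w^t). \tag{5}$$

We read Step 2 as the analysis in [1] does: given $w^t$, the task, and $\tilde\theta_j^t$, the trajectories have the stated law. That analysis relies on this when it treats the batch gradient at $\tilde\theta_j^t$ as unbiased and bounds its variance. Section IV discusses solvers that select their batch.

## III. Convergence Result

We state the assumption of [1], prove two lemmas on $J_i$ and $V_i$, and then prove the theorem.

**Assumption 1 (Log-Probability Properties).** Each $\log\pi_i(a|s;\cdot)$ is twice differentiable, and for all $i,s,a,w$,

$$\|\nabla\log\pi_i(a|s;w)\|\le G,\qquad\|\nabla^2\log\pi_i(a|s;w)\|\le L.$$

**Lemma 1 (Properties of $J_i$).** *Under Assumption 1, $\nabla J_i(w)=\mathbb E_{\tau\sim q_i(\cdot;w)}\,g_i(\tau;w)$, and*

$$\|g_i(\tau;w)\|\le\hat G:=\frac{GR}{(1-\gamma)^2},\qquad\|\nabla^2J_i(w)\|\le\hat L:=\frac{(HG^2+L)R}{(1-\gamma)^2}. \tag{6}$$

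This lemma is known, and [1] quotes it from [3]. We include a proof to keep the argument self-contained.

**Proof of Lemma 1.** The prefix $(s^0,a^0,\dots,s^l,a^l)$ has density $e^{\psi_l(w)}$ with respect to a measure that does not depend on $w$. Differentiating each term of (1) therefore gives $\nabla J_i=\mathbb E\,g_i$ and

$$\nabla^2J_i=\mathbb E\sum_{l=0}^{H-1}\gamma^lr^l\big(\nabla\psi_l\nabla\psi_l^{\top}+\nabla^2\psi_l\big).$$

Here $\|\nabla\psi_l\|\le(l+1)G\le HG$ and $\|\nabla^2\psi_l\|\le(l+1)L$. These bounds, with their consequence $e^{\psi_l(w')}\le e^{HG\|w'-w\|}e^{\psi_l(w)}$, justify differentiation under the integral. They also give (6), because $\sum_{l\ge0}(l+1)\gamma^l=(1-\gamma)^{-2}$. ∎

**Lemma 2 (Properties of $V_i$).** *Let Assumption 1 hold and $\lambda>\hat L$. Then $V_i$ and $V$ are differentiable, $\|\nabla V_i\|\le\hat G$, and $\nabla V=\mathbb E_{i\sim p}\nabla V_i$. Moreover, for all $w,u,\theta\in\mathbb R^d$,*

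$$V(w+u)\ge V(w)+\langle\nabla V(w),u\rangle-\frac{\hat L}{2}\|u\|^2, \tag{7}$$

$$\|\lambda(\theta-w)-\nabla V_i(w)\|\le\frac{\lambda}{\lambda-\hat L}\,\|\nabla F_i(\theta;w)\|. \tag{8}$$

The constant in (7) is that of $J_i$ itself, because moving $\theta$ and $w$ by the same vector leaves the penalty unchanged.

**Proof of Lemma 2.** Since $J_i$ is bounded and continuous, $F_i(\cdot;w)$ has a maximizer $\hat\theta$. At this point $z:=\lambda(\hat\theta-w)=\nabla J_i(\hat\theta)$, so $\|z\|\le\hat G$. Expanding the penalty and applying Taylor's theorem to $J_i$ gives

$$F_i(\hat\theta+y;w+u)=V_i(w)+\langle z,u\rangle-\frac\lambda2\|y-u\|^2+\rho(y),\qquad|\rho(y)|\le\frac{\hat L}2\|y\|^2.$$

Take $y=u$ for a lower bound, and maximize $\hat L\|y\|^2-\lambda\|y-u\|^2$ over $y$ for an upper bound:

$$-\frac{\hat L}2\|u\|^2\le V_i(w+u)-V_i(w)-\langle z,u\rangle\le\frac{\lambda\hat L}{2(\lambda-\hat L)}\|u\|^2.$$

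Hence $\nabla V_i(w)=z$. Averaging this display over $i$ gives both $\nabla V=\mathbb E_i\nabla V_i$ and (7).

The left side of (8) equals $\lambda\|\theta-\hat\theta\|$. So (8) follows from

$$\|\nabla F_i(\theta;w)\|=\|\nabla J_i(\theta)-\nabla J_i(\hat\theta)-\lambda(\theta-\hat\theta)\|\ge(\lambda-\hat L)\|\theta-\hat\theta\|.\qquad∎$$

We can now state the main result.

**Theorem 1 (MEMRL Convergence).** *Let Assumption 1 hold, $\lambda>\hat L$, and $0<\alpha\le1/(2\hat L)$. For every $T\ge1$, the iterates of Algorithm 1 satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla V(w^t)\|^2\le\frac{2R}{(1-\gamma)\alpha T}+\frac{\lambda^2\nu^2}{(\lambda-\hat L)^2}+\frac{2\alpha\hat L\hat G^2}{B}. \tag{9}$$

*In particular, for $T\ge\hat L^2$ and $\alpha=1/(2\sqrt T)$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla V(w^t)\|^2\le\frac{4R}{(1-\gamma)\sqrt T}+\frac{\lambda^2\nu^2}{(\lambda-\hat L)^2}+\frac{\hat L\hat G^2}{B\sqrt T}. \tag{10}$$

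To compare with [1], let $\kappa>1$ satisfy $\lambda\ge\kappa\hat L$, and put $\tilde L=\lambda/(\kappa-1)$. The bound of [1, Theorem 1], stated for $T\ge4\tilde L^2$, is

$$\frac{8R}{(1-\gamma)\sqrt T}+\frac{\lambda^2\nu^2}{(\lambda-\hat L)^2}+\frac{8\tilde L\hat G^2}{B\sqrt T}+\frac{8\tilde L\lambda^2\nu^2}{(\lambda-\hat L)^2B\sqrt T}+\frac{8\alpha\tilde L\lambda^2\hat G^2}{(\lambda-\hat L)^2BD\sqrt T}. \tag{11}$$

Since $\tilde L\ge\hat L$, the condition $T\ge4\tilde L^2$ implies ours, and the first three terms of (11) already dominate (10). Theorem 1 thus gives the bound of [1] for all $\lambda>\hat L$ and all $\nu$, $B$, and $D$.

**Proof of Theorem 1.** Given $w^t$, $i_j$, and $\tilde\theta_j^t$, the vector in (4) has mean $\nabla F_{i_j}(\tilde\theta_j^t;w^t)$. By Jensen's inequality,

$$\mathbb E\big\|\nabla F_{i_j}(\tilde\theta_j^t;w^t)\big\|^2\le\nu^2. \tag{12}$$

Fix $t$ and write (5) as $w^{t+1}=w^t+\alpha(v+n+e)$, where

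$$v=\nabla V(w^t),\qquad n=\frac1B\sum_{j}\nabla V_{i_j}(w^t)-v,\qquad e=\frac1B\sum_j\big[\lambda(\tilde\theta_j^t-w^t)-\nabla V_{i_j}(w^t)\big].$$

Given $w^t$, the vectors $\nabla V_{i_j}(w^t)$ are independent, with mean $v$ and norm at most $\hat G$. Thus $\mathbb E\langle v,n\rangle=0$ and $\mathbb E\|n\|^2\le\hat G^2/B$. By (8), (12), and convexity of the squared norm, $\mathbb E\|e\|^2\le\lambda^2\nu^2/(\lambda-\hat L)^2$.

Now apply (7), using $\|v+n+e\|^2\le2\|v+e\|^2+2\|n\|^2$ and $\alpha\hat L\le\frac12$. On every sample path,

$$\begin{aligned}V(w^{t+1})-V(w^t)&\ge\alpha\langle v,v+n+e\rangle-\frac\alpha2\|v+e\|^2-\alpha^2\hat L\|n\|^2\\&=\frac\alpha2\big(\|v\|^2-\|e\|^2\big)+\alpha\langle v,n\rangle-\alpha^2\hat L\|n\|^2.\end{aligned}$$

Take expectations and sum over $t<T$. The left side telescopes to at most $R/(1-\gamma)$. Dividing by $\alpha T/2$ gives (9), and substituting $\alpha=1/(2\sqrt T)$ gives (10). ∎

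The proof uses Step 2 only through (12). Theorem 1 therefore holds for any inner solver that satisfies (12), even one whose calls share randomness or depend on the whole task batch. In particular, the demanding requirement that (4) hold almost surely can be relaxed to a mean-square bound.

## IV. Examples

This section explains our reading of [1, Theorem 1] and verifies (12) for concrete solvers. None of it is needed for the proof above.

In the three examples, $d=H=R=1$ and $w^0=0$. There is one state, the actions are $0$ and $1$, and action $0$ pays nothing. The probability $\pi_i(1;\theta)$ of action $1$ is smooth and periodic with values in $(0,1)$, so Assumption 1 holds.

**Example 1 (The expectation is necessary).** Two tasks share the policy $\pi(1;\theta)=\exp((\sin\theta-2)/10)$. Task 1 has probability $3/4$ and pays $1$ for action $1$. Task 2 never pays.

On task 1, every batch gradient lies between $0$ and $(\cos\theta)/10$. Let the solver return a root of $\lambda(\theta-w)=(\cos\theta)/20$ on task 1, and $w$ on task 2. Then every batch satisfies (4) with $\nu=1/20$.

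With probability $4^{-BT}$, only task 2 is drawn in the first $T$ rounds, and the iterates stay at $0$. As $\lambda\to\infty$, we have $V'(0)\to\frac34J_1'(0)=0.075\,e^{-1/5}>0.06$, whereas $\lambda\nu/(\lambda-\hat L)\to0.05$. Fix a large $\lambda$ and then take $T$ large. The average of $V'(w^t)^2$ exceeds (11) with positive probability, for either stepsize. Hence the statement printed in [1] is false as a pathwise claim.

**Example 2 (A constant stepsize leaves a noise floor).** For the printed stepsize $\alpha=1/(4\tilde L)$ and $T\ge4\tilde L^2$, the right side of (9) is at most

$$\frac{4R}{(1-\gamma)\sqrt T}+\frac{\lambda^2\nu^2}{(\lambda-\hat L)^2}+\frac{\hat G^2}{2B}.$$

A term of order $1/B$ persists even for exact inner solutions, which satisfy (12) with $\nu=0$. To see this, take two equally likely tasks $\pm$ that pay $1$ for action $1$, with $\pi_\pm(1;\theta)=\frac12-(\theta\mp1)^2/16$ on $[-1,1]$.

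For $w\in[-1,1]$, the inner maximizer is $(8\lambda w\pm1)/(8\lambda+1)$. Hence $V_\pm'(w)=c(\pm1-w)$ and $V'(w)=-cw$, where $c=\lambda/(8\lambda+1)<\frac18\le\hat L$. The update becomes

$$w^{t+1}=(1-\alpha c)w^t+\alpha c\,\xi^t,$$

where $\xi^t$ is the average of $B$ fresh random signs. Since $\alpha c<1$, the iterates stay in $[-1,1]$, and $\mathbb E\,V'(w^t)^2\ge\alpha^2c^4/B$ for all $t\ge1$. In contrast, (11) tends to zero when $\nu=0$.

**Example 3 (The law of the batch matters).** Use the tasks and the value of $\lambda$ from Example 1. Let the solver stay at $\theta=w$ and redraw its batch until (4) holds. A batch containing only action $0$ has zero gradient, so the solver stops almost surely for every $\nu>0$.

The iterates never move, although $V'(0)\ne0$. So (11) fails for small $\nu$ and large $T$, even in expectation. The retained batch has been selected, and need not have law $q_i(\cdot;\theta)$. The sampling model of Section II-B therefore cannot simply be dropped.

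Two natural solvers do satisfy (12), with an adjusted accuracy. For both we use that a fresh batch of $D$ independent trajectories has gradient error of mean square at most $\hat G^2/D$, by Lemma 1.

**Stopping at the first successful test.** Suppose the solver tests successive points with fresh batches and returns the first to pass (4), as suggested in [1]. Let $N$ be the number of tests, with $\mathbb EN\le\bar N$, and let $\zeta_k$ be the gradient error of batch $k$. The event $\{N\ge k\}$ is determined before that batch is drawn, so

$$\mathbb E\|\zeta_N\|^2\le\sum_{k\ge1}\mathbb E\big[\mathbf 1_{\{N\ge k\}}\|\zeta_k\|^2\big]\le\frac{\bar N\hat G^2}{D}.$$

Thus (12) and Theorem 1 hold with $\nu+\hat G\sqrt{\bar N/D}$ in place of $\nu$.

**A fixed number of steps.** Start at $\theta^0=w$ and take $K$ steps $\theta^{k+1}=w+\nabla\tilde J_i(\mathcal D^k;\theta^k)/\lambda$ with fresh batches. This is the inner iteration of [1] with stepsize $1/\lambda$. Since $\hat\theta=w+\nabla J_i(\hat\theta)/\lambda$, the quantities $\delta_k=(\mathbb E\|\theta^k-\hat\theta\|^2)^{1/2}$ satisfy

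$$\delta_0\le\frac{\hat G}{\lambda},\qquad\delta_{k+1}\le\frac{\hat L}{\lambda}\delta_k+\frac{\hat G}{\lambda\sqrt D}.$$

Because $\|\nabla F_i(\theta;w)\|\le2\lambda\|\theta-\hat\theta\|$, the output $\theta^K$ satisfies (12) with

$$\nu=2\hat G\left[\Big(\frac{\hat L}{\lambda}\Big)^K+\frac{\lambda}{(\lambda-\hat L)\sqrt D}\right].$$

Every positive accuracy in (12) is therefore attainable.

## V. Conclusions

We proved the convergence theorem for MEMRL from a quadratic lower bound on the envelope, a residual bound for the inner problem, and one completed square. The proof needs no Lipschitz estimate for the envelope's gradient, no variance calculation over trajectories, and no independence between inner solves. It gives the bound of [1], in expectation and at the stepsize used in the original proof, with two fewer terms and a weaker condition on $T$.
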